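\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{The Exact Tradeoff Between Collusion Gain and Iteration Count in Payment-Free Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint differential privacy has been proposed as a way to make distributed aggregative optimization truthful without payments, and resistance to collusion is counted among its advantages. Privacy limits what a coalition can do to other agents, but not what its members can learn from one another. We determine exactly how much this information is worth in the worst case. Costs lie in $[0,1]$ and may be nonconvex, and each agent has at most $e^n$ essentially different decisions. The Lipschitz constant and aggregate dimension are at most $n^3$ and $n^5$, and the population is a sufficiently large polynomial in $n$. A coalition of $c$ agents, fixed in advance, may falsify its data, pool its observations and choose its own final decisions. For noninteger $a>0$, we prove that the smallest gain that an algorithm with $n^a$ rounds of cost evaluations can guarantee tends to the number $\eta$ for which $p\mapsto p^c+\eta$ carries $0$ to $1$ in $\lceil a\rceil$ steps. A fully distributed algorithm attains this value on $(c+1)$-connected graphs, provided that its set-up and averaging steps are executed faithfully. A trusted central mediator cannot do better. For two colluding agents the threshold is exactly $1/4$: every larger bound is attainable in polynomially many rounds, and every smaller one needs $2^{\Omega(\sqrt n)}$ rounds.
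\end{abstract}

\section{Introduction}
In electric-vehicle (EV) charging, traffic routing and many other networked systems, an agent's cost depends on its own decision and on an average over the population. Distributed aggregative optimization~\cite{LXH} models such systems by
\begin{equation}
\min_{x^i\in\X_i}F(x)=\sum_{i=1}^m f_i(x^i,\phi(x)),\quad \phi(x)=\frac1m\sum_{i=1}^m g_i(x^i),\label{primal}
\end{equation}
where only agent $i$ knows $(f_i,g_i,\X_i)$. An agent that cares about $f_i$ and not about $F$ may profit from misleading the algorithm.

Chen, Egerstedt and Wang~\cite{CEW} asked how small this profit can be made with neither payments nor a central aggregator, and at what cost in convergence. Using joint differential privacy (JDP), they bound it by $(L_{f,1}+L_{f,2}L_g)D_{\X}+2\epsilon D_f$, where the $L$'s are Lipschitz constants, $D_{\X}$ is the diameter of the feasible set, $D_f$ bounds the costs and $\epsilon$ is the privacy budget. The first term, which they call intrinsic, already bounds the variation of $f_i$ over the whole feasible set. Their result therefore leaves open what fraction of the cost range an algorithm can deny to a manipulator. Later work obtains stronger guarantees for distributed learning by introducing payments~\cite{CW}.

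One reason given in~\cite{CEW} for preferring privacy to Vickrey--Clarke--Groves payments is resistance to collusion, a benefit first pointed out in~\cite{MT}. The simulations of~\cite{CEW} also concern a coalition: a group of users reports false demands and then picks its own charging times. Group privacy does ensure that a small coalition hardly affects the other agents' decisions. Its members, however, can compare their outputs, predict the aggregate better than any of them could alone, and act on that prediction.

The closest earlier results do not quantify this effect. Kearns \emph{et al.}~\cite{KPRRU} show that privately computing a Nash equilibrium makes it nearly optimal to report truthfully and obey, and that a correlated equilibrium does not suffice. They treat congestion games in this way. Cummings \emph{et al.}~\cite{CKRW} treat general aggregative games, in time exponential in the aggregate dimension. Finding fixed points or Nash equilibria to a sufficiently small constant accuracy takes exponentially many queries~\cite{HPV,Bab}. For a single agent that may disobey, the multiscale learning algorithms of Dagan \emph{et al.}~\cite{DDFG} and Peng and Rubinstein~\cite{PR} reach error $\eta$ with $e^n$ actions in $n^{\tilde O(1/\eta)}$ rounds. Lower bounds exponential in a power of $1/\eta$ appear in~\cite{DDFG,PR,ADFGSZ}.

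In this paper we find the optimal guarantee against coalitions, including its constant. We work with costs in $[0,1]$ and decision sets of entropy $n$ (Assumption~\ref{A1}), in networks that are large compared with $n$. Let $\eta_{c,K}$ be the number for which $K$ applications of $p\mapsto p^c+\eta_{c,K}$ carry $0$ to $1$, and let $\eta_c=\max_{p\in[0,1]}(p-p^c)$. Our contributions are the following.
\begin{itemize}
\item We give a fully distributed algorithm with $n^{K-1+o(1)}$ iterations under which no member of a coalition of size $c$ gains more than $\eta_{c,K}+o(1)$ (Theorem~\ref{T1}). No convexity is needed. The coalition is fixed in advance, and it may falsify its data, pool its observations and disobey. We require a $(c+1)$-connected graph and faithful execution of the set-up and averaging steps.
\item We prove that, for $a<K$, every algorithm with $n^a$ iterations allows a gain of $\eta_{c,K}-o(1)$ on some problem (Theorem~\ref{T2}). This covers randomized algorithms with a trusted mediator and access to derivatives of every order. The hard problems have smooth costs that are affine in the agent's own decision, and their dimension is polynomial in $n$.
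\item These bounds match, so the optimal gain with $n^a$ iterations tends to $\eta_{c,\lceil a\rceil}$ for noninteger $a$ (Theorem~\ref{T3}). For $c\ge2$ it decreases to the positive limit $\eta_c$, and going below that limit takes $2^{\Omega(\sqrt n)}$ iterations. In particular, $\eta_2=1/4$ separates polynomial from superpolynomial complexity for pairs. We are not aware of an earlier exact threshold of this kind.
\end{itemize}

These are results on truthfulness. We do not claim that the algorithm minimizes $F$. Without payments, agents that choose their own decisions generally have an incentive to leave its minimizer. The lower bound imposes no requirement on $F$, so it applies at every level of accuracy.

Sec.~\ref{S2} states the problem and Sec.~\ref{S3} presents the algorithm. Sec.~\ref{S4} proves its guarantee. Sec.~\ref{S5} gives the lower bound and the tradeoff, and Sec.~\ref{S6} concludes.

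\textit{Notations:} $\|\cdot\|$ is the Euclidean norm and $[m]=\{1,\dots,m\}$. We write TV for total variation distance and KL for relative entropy.

\section{Preliminaries and Problem Statement}\label{S2}
\subsection{Distributed aggregative optimization}
Let $\Phi\subset\mathbb{R}^d$ be a public compact convex set of diameter $D>0$, and let $n,L\ge1$.

\begin{assumption}\label{A1}
Each $\X_i$ is nonempty and compact, and the maps $g_i:\X_i\to\Phi$ and $f_i:\X_i\times\Phi\to[0,1]$ are continuous. Moreover:

(i) $|f_i(x,\psi)-f_i(x,\psi')|\le L\|\psi-\psi'\|/D$ for all $x,\psi,\psi'$.

(ii) Agent $i$ knows a set $\Z_i\subseteq\X_i$ with $|\Z_i|\le e^n$ such that every $x\in\X_i$ has a lottery $z$ on $\Z_i$ with $\E f_i(z,\psi)\le f_i(x,\psi)+1/n$ for all $\psi\in\Phi$.
\end{assumption}

\begin{remark}
We call $n$ the entropy of the decision sets. After rescaling the costs, every problem considered in~\cite{CEW} satisfies Assumption~\ref{A1} with a net as $\Z_i$, and $n$ is then at most the dimension of $x^i$ times a logarithmic factor. If $\X_i$ is a polytope and $f_i$ is affine in $x$, as in EV charging, its vertices can serve as $\Z_i$.
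\end{remark}

\begin{assumption}\label{A2}
The communication graph is undirected and $(c+1)$-vertex-connected. Its symmetric weight matrix $W$ has $w_{ij}>0$ on edges, zeros elsewhere off the diagonal, and zero row sums. The eigenvalues of $W$ satisfy $-1<\lambda_m\le\dots\le\lambda_2<\lambda_1=0$.
\end{assumption}

Put $Q=\lceil2\ln m/|\lambda_2|\rceil$ and $[\alpha_{ij}]=(I+W)^Q$. This matrix is stochastic, and its spectral decomposition gives
\begin{equation}
|\alpha_{ij}-1/m|\le(1-|\lambda_2|)^Q\le m^{-2}.\label{gossip}
\end{equation}

\subsection{The collusion issue in charging applications}\label{S2B}
Suppose that one of many time slots will turn out to be cheap. Suppose also that each user's schedule reveals this slot with probability $1-p$, independently of the other users. Two users that compare schedules find it with probability $1-p^2$. Each gains $p-p^2$, which can be as large as $1/4$. They have influenced nobody, so privacy is no protection.

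A designer would like each fact to be known either to everybody or to nobody. But when everybody acts on a fact, the aggregate moves and another slot may become cheap. Ending this regress amounts to finding a fixed point. Our lower bound shows that, for general price maps, an algorithm that has not found one must leave valuable information to be pooled. It does not apply to the special monotone prices used in~\cite{CEW}.

\subsection{Truthfulness against coalitions}
\begin{definition}[Iterations]\label{D1}
In one iteration, each agent $i$ evaluates its cost at one point $\psi^i\in\Phi$. The evaluation returns the entire function $f_i(\cdot,\psi^i)$ and all derivatives of $f_i$ that exist on $\X_i\times\{\psi^i\}$. A $T$-iteration algorithm has no access to the costs beyond $T$ such iterations, and it ends by giving each agent an output $x^i\in\X_i$. Randomization, computation, communication and access to $g_i$, $\X_i$ and $\Z_i$ are unrestricted.
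\end{definition}

This includes gradient-tracking methods whose estimates stay in $\Phi$. It also includes a trusted mediator that sees every evaluation and tells each agent only its output.

A \emph{coalition} is a set $C$ of agents, fixed before the run. The remaining agents are \emph{outsiders}, and they follow the algorithm. In a \emph{deviation}, the members pool everything they observe and use it in two ways. They may replace their own data, adaptively, wherever the algorithm uses them, as long as their contributions to the aggregate lie in $\Phi$. They may also choose any final decisions $\hat x^i\in\X_i$. A deviation may be randomized and may depend on the entire true problem. Steps that involve no private data, namely the set-up and the averaging of received messages, are executed as prescribed.

\begin{definition}[$(c,\eta)$-truthfulness]\label{D2}
An algorithm is $(c,\eta)$-truthful on a class of problems if, for every problem in the class, every coalition with $|C|\le c$, every deviation and every $i\in C$,
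\[
\E f_i(x^i,\phi(x))\le\E f_i(\hat x^i,\phi(\hat x))+\eta .
\]
Here $x$ and $\hat x$ are the final decision profiles without and with the deviation.
\end{definition}

This is an approximate, ex-post form of the resilience notion of~\cite{ADGH}. Our lower bound holds even for the average gain of the members, so the results are unchanged if members can share their gains.

For $\eta\ge0$, consider the recursion
\begin{equation}
p_0=0,\qquad p_{\ell+1}=p_\ell^{\,c}+\eta.\label{rec}
\end{equation}
For $K\ge1$, the value $p_K$ is continuous and strictly increasing in $\eta$. It is $0$ at $\eta=0$ and at least $1$ at $\eta=1$. Hence a unique $\eta=\eta_{c,K}\in(0,1]$ gives $p_K=1$. From now on, $p_\ell$ denotes the sequence for this value.

\begin{lemma}\label{L1}
(i) We have $0=p_0<p_1<\dots<p_K=1$ and $\eta_c<\eta_{c,K}\le\eta_c+1/K$.

(ii) If $1\le h\le K$ and $u_0,\dots,u_h\in[0,1]$ satisfy $u_0=0$ and $u_h=1$, then $\max_{\ell\in[h]}(u_\ell-u_{\ell-1}^c)\ge\eta_{c,K}$.
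\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Calculus gives $\eta_1=0$ and $\eta_c=(c-1)c^{-c/(c-1)}$ for $c\ge2$. Table~\ref{tab} lists some values.

\begin{table}[t]
\centering
\caption{The optimal gain $\eta_{c,K}$ as a fraction of the cost range}\label{tab}
\begin{tabular}{c|ccccc}
 &$K=1$&$K=2$&$K=3$&$K=4$&$K\to\infty$\\\hline
$c=1$&1&0.500&0.333&0.250&0\\
$c=2$&1&0.618&0.484&0.416&0.250\\
$c=3$&1&0.682&0.570&0.513&0.385
\end{tabular}
\end{table}

\section{Collusion-Resistant Distributed Algorithm Design}\label{S3}
Fix integers $K\ge1$ and $M\ge2$, and let $T=M^{K-1}$. Write each time $t\in\{0,\dots,T-1\}$ with $K-1$ digits in base $M$. An \emph{$\ell$-block} is the set of times with a given string of $\ell$ leading digits. For $\ell\ge1$, each $(\ell-1)$-block consists of $M$ consecutive $\ell$-blocks, which we call siblings.

In Algorithm~\ref{alg}, each agent receives a random level $\ell_i$ and keeps its trial decision constant on $\ell_i$-blocks. The network finally implements the trial decisions of a random time $\tau$. Agent $i$ needs only the first $\ell_i$ digits of $\tau$ to do so, and it is told no more.

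\begin{algorithm}[t]
\caption{Collusion-resistant algorithm for agent $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $c$, $K$, $M$ and $\beta=\sqrt{8n/M}$.
\State Levels in $\{0,\dots,K-1\}$ are drawn independently for all agents, with $\PP[\ell_i<\ell]=p_\ell$, and announced.
\State Each agent $r\in[c+1]$ draws a uniform string $\tau^r$ of $K-1$ digits. Their digitwise sum modulo $M$ defines $\tau$.
\State Each such $r\ne i$ splits the first $\ell_i$ digits of $\tau^r$ into $c+1$ uniform additive shares modulo $M$, and sends them to $i$ along internally disjoint paths. Agent $i$ recovers the first $\ell_i$ digits of $\tau$.
\For{$t=0,\dots,T-1$}
\If{$\ell_i\ge1$ and an $\ell_i$-block $B$ starts at $t$}
\State Draw $z_t^i\in\Z_i$ according to~\eqref{hedge}.
\Else
\State Keep $z_t^i=z_{t-1}^i$ (any fixed point of $\Z_i$ if $t=0$).
\EndIf
\State Run $Q$ averaging steps with $I+W$, starting from $g_i(z_t^i)$, to obtain $\psi_t^i=\sum_j\alpha_{ij}g_j(z_t^j)$.
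\State Evaluate $f_i(\cdot,\psi_t^i)$.
\EndFor
\State \textbf{Output:} $x^i=z_\tau^i$.
\end{algorithmic}
\end{algorithm}

The draw at the start of a block $B$ is
\begin{equation}
\PP[z_t^i=z]\propto\exp\Big(-\beta\sum_{B'}\frac1{|B'|}\sum_{s\in B'}f_i(z,\psi_s^i)\Big),\label{hedge}
\end{equation}
where $B'$ ranges over the earlier siblings of $B$.

\begin{remark}
Restarting exponential weights on nested blocks is the device of~\cite{DDFG,PR}, where one learner mixes all levels uniformly. Here the levels are spread over the population, and their nonuniform law is what makes the guarantee against coalitions optimal. The draw~\eqref{hedge} is an exponential mechanism~\cite{MT}, so no further noise is needed. Secret sharing over disjoint paths is standard~\cite{DDWY}, and the paths exist by Menger's theorem.
\end{remark}

We call Lines 2--4 the \emph{set-up}. Fix a coalition with $|C|\le c$, and put $\ell^*=\max_{i\in C}\ell_i$.

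\begin{lemma}\label{L2}
The time $\tau$ is uniform and independent of the levels. Given everything that $C$ observes in the set-up, $\tau$ is uniform on an $\ell^*$-block.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Fix a point $o\in\Phi$. In the \emph{reference run}, the members of $C$ draw their trial decisions as prescribed but always contribute $o$ to the averaging. The next lemma plays the role of JDP.

\begin{lemma}\label{L3}
Under Assumptions~\ref{A1} and~\ref{A2}, let
\[
\epsilon=cL\sqrt{8nM^K/m}.
\]
Each of the following laws is within TV distance $\epsilon$ of its counterpart in the reference run:

(i) the joint law of the set-up variables and all trial decisions in the truthful run;

(ii) the joint law of the set-up variables, the coalition's private coins and the outsiders' trial decisions under any deviation.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

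The randomness behind Lemma~\ref{L3}-(ii) belongs to the outsiders. A liar is not trusted to add noise to its own messages.

\section{Truthfulness Analysis}\label{S4}
\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, Algorithm~\ref{alg} uses $M^{K-1}$ iterations and is $(c,\eta)$-truthful with
\[
\eta=\eta_{c,K}+\sqrt{\frac n{2M}}+\frac1n+3cL\sqrt{\frac{8nM^K}{m}} .
\]
\end{theorem}

\begin{proof}
Fix $C$, a deviation and $i\in C$. As a function of the outsiders' trial decisions, define
\[
\psi_t^\circ=\sum_{j\notin C}\alpha_{ij}g_j(z_t^j)+\sum_{j\in C}\alpha_{ij}o .
\]
This is agent $i$'s estimate in the reference run. Outsiders always implement $z_\tau^j$. Thus, by~\eqref{gossip}, the final aggregate is within $2cD/m$ of $\psi_\tau^\circ$, with or without the deviation.

The decision $\hat x^i$ is a fixed function of the coalition's observations in the set-up, its coins and the outsiders' trial decisions. We evaluate this same function in the reference run, whose expectation we denote by $\E^\circ$. By Lemma~\ref{L3} and $4cL/m\le\epsilon$, the gain of agent $i$ is at most
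\begin{equation}
\E^\circ\big[f_i(z_\tau^i,\psi_\tau^\circ)-f_i(\hat x^i,\psi_\tau^\circ)\big]+3\epsilon.\label{red}
\end{equation}

In the reference run, condition on the outsiders' levels and trial decisions. This fixes $(\psi_t^\circ)$ and does not change the joint law of $\tau$ and the members' levels. Put $V_{-1}=1$ and, for $0\le\ell\le K-1$,
\[
V_\ell=\frac1T\sum_{\ell\text{-blocks }B}\ \min_{x\in\X_i}\sum_{t\in B}f_i(x,\psi_t^\circ).
\]
Refining the blocks can only lower this sum. Hence the numbers $\Delta_\ell=V_{\ell-1}-V_\ell$ are nonnegative and add up to at most $1$.

Exponential weights with rate $\beta$, at most $e^n$ actions and $M$ losses in $[0,1]$ has regret at most $n/\beta+\beta M/8=\sqrt{nM/2}$~\cite[Theorem~2.2]{CBL}. Applying this inside each $(\ell_i-1)$-block and using Assumption~\ref{A1}-(ii), we get
\begin{equation}
\E^\circ[f_i(z_\tau^i,\psi_\tau^\circ)\mid\ell_i]\le V_{\ell_i-1}+\sqrt{\frac n{2M}}+\frac1n.\label{honest}
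\end{equation}
For $\ell_i=0$ this holds trivially. By Lemma~\ref{L2}, $\tau$ is uniform on an $\ell^*$-block given all arguments of $\hat x^i$. Therefore
\begin{equation}
\E^\circ[f_i(\hat x^i,\psi_\tau^\circ)\mid\ell^*]\ge V_{\ell^*}.\label{dev}
\end{equation}
Finally, the members' levels are independent, so
\begin{align*}
\E[V_{\ell_i-1}-V_{\ell^*}]&=\sum_{\ell=0}^{K-1}\Delta_\ell\big(\PP[\ell^*\ge\ell]-\PP[\ell_i>\ell]\big)\\
&=\sum_{\ell=0}^{K-1}\Delta_\ell\big(p_{\ell+1}-p_\ell^{|C|}\big)\le\eta_{c,K},
\end{align*}
where we used $p_\ell^{|C|}\ge p_\ell^c$ and~\eqref{rec}. Combining this with \eqref{red}--\eqref{dev} proves the theorem.
\end{proof}

The number $\Delta_\ell$ measures the value of one more level of information. The designer does not know which level carries this value, and recursion~\eqref{rec} makes all levels equally profitable to the coalition.

\section{Tradeoff Between Truthfulness and Iteration Count}\label{S5}
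\subsection{A lower bound for all algorithms}
\begin{theorem}\label{T2}
Let $c,K\ge1$ and $M\ge2$ be integers, and let $\delta\in(0,1)$. Put $S=cKM$, let $m\ge10cS^3/\delta^2$, and put $n_0=S(3\ln m+K\ln M)$. There is a finite family of $m$-agent problems with the following properties.

(i) Each problem satisfies Assumption~\ref{A1} for every $n\ge n_0$, with $L=10S^3/\delta$ and $d=\lceil4S^4n_0/\delta^2\rceil$. All sets $\X_i$ equal one polytope $\Phi$, and $g_i(x)=x$. The agents have the same cost, which is infinitely differentiable and affine in $x$.

(ii) For every algorithm with $T<M^K$ iterations, some problem in the family has a coalition of $c$ agents and a deviation whose expected gain, averaged over the members, is at least $\eta_{c,K}-15\delta$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The proof hides passwords on the nodes of a tree, and each iteration reveals at most one of them. A decision is a short list of passwords. The price map follows the population's lists to a node that almost nobody holds. Along the path to this node, the fraction of agents that lack the password rises from $0$ to nearly $1$. By Lemma~\ref{L1}-(ii), some step of the path is worth almost $\eta_{c,K}$ to a coalition, and the price map rewards that step.

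\begin{remark}
The deviation in this proof falsifies nothing. The members only exchange outputs and change their own decisions. No privacy guarantee, however strong, can prevent it.
\end{remark}

\subsection{The exact tradeoff}
Consider all $m$-agent problems that satisfy Assumption~\ref{A1} with entropy $n$, $L=n^3$ and $d\le n^5$. Let $\eta^*_c(n,m,T)$ be the infimum of the $\eta$ for which some $T$-iteration algorithm, with or without a mediator, is $(c,\eta)$-truthful on this class.

\begin{theorem}\label{T3}
Fix $c\ge1$, and let $n\to\infty$ with $\ln m=n^{o(1)}$.

(i) Let $a>0$ be a fixed noninteger and $m\ge n^{\lceil a\rceil+8}$. Then
\[
\eta^*_c(n,m,\lfloor n^a\rfloor)\longrightarrow\eta_{c,\lceil a\rceil}.
\]
Algorithm~\ref{alg} attains this limit on all graphs that satisfy Assumption~\ref{A2}.

(ii) If $m\ge n^3$ and $T<2^{\lfloor\sqrt n/(8c)\rfloor}$, then $\liminf\eta_c^*(n,m,T)\ge\eta_c$. If, in addition, both $m$ and $T$ grow faster than every power of $n$, then $\eta_c^*(n,m,T)\to\eta_c$.

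(iii) If $m\ge n^{14}$ and $T\ge e^{n^6}$, then $\eta_c^*(n,m,T)\to0$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Part (i) shows that the optimal gain is a step function of the exponent $a$, and that a trusted mediator does not improve it. Part (ii) shows that for $c\ge2$ neither more agents nor polynomially more iterations can make it vanish. Part (iii) follows the method of~\cite{CKRW} and uses a mediator. It confirms that the obstacle is the number of iterations.

\begin{remark}
For pairs, \eqref{rec} is the quadratic iteration near the cusp of the Mandelbrot set. As $\eta\downarrow1/4$, its escape time is asymptotic to $\pi/\sqrt{\eta-1/4}$~\cite{Kle}. Hence $\eta_{2,K}=1/4+(\pi^2+o(1))/K^2$.
\end{remark}

\section{Conclusions}\label{S6}
We have determined the worst-case gain of a fixed coalition in large payment-free aggregative problems, at every noninteger polynomial exponent of the iteration count. One scalar recursion gives both the optimal algorithm and the hardest problem. For two colluding agents, a quarter of the cost range cannot be protected in polynomially many iterations.

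The algorithm assumes a faithful set-up and faithful averaging, and we have counted iterations rather than local computation. The optimal gain of coalitions that form after the set-up, and the exact number of iterations needed to go below $\eta_c$, remain open.

\section*{Appendix}
We use the following standard facts. Let $\mu\propto e^{-u}$ and $\mu'\propto e^{-u'}$ be distributions on a finite set $\mathcal{Y}$, with $|u-u'|\le\Delta$. Then
\begin{gather}
\mathrm{KL}(\mu\|\mu')\le\Delta^2/2,\qquad\mathrm{TV}(\mu,\mu')\le\Delta/2,\label{G1}\\
\E_\mu u\le\min u+\ln|\mathcal{Y}|.\label{G2}
\end{gather}
Indeed, $\mathrm{KL}(\mu\|\mu')=\E_\mu[u'-u]+\ln\E_\mu e^{u-u'}$, so~\eqref{G1} follows from Hoeffding's lemma and Pinsker's inequality. For~\eqref{G2}, note that $\E_\mu u$ equals the entropy of $\mu$ minus $\ln\sum e^{-u}$.

\subsection{Proof of Lemma~\ref{L1}}
Write $\eta=\eta_{c,K}$, and let $p^*<1$ maximize $p-p^c$ on $[0,1]$. If $\eta\le\eta_c$, then $p\mapsto p^c+\eta$ maps $[0,p^*]$ into itself, which contradicts $p_K=1$. So $\eta>\eta_c$. Since $p-p^c\le\eta_c$ for all $p\ge0$, we have $p_{\ell+1}-p_\ell\ge\eta-\eta_c>0$. Summing gives $1\ge K(\eta-\eta_c)$, which proves (i).

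If (ii) failed, induction would give $u_\ell<p_\ell$ for all $\ell\in[h]$. Then $1=u_h<p_h\le1$, a contradiction.

\subsection{Proof of Lemma~\ref{L2}}
The first claim is immediate. For the second, choose $r\in[c+1]\setminus C$. For each outsider $j\ne r$, at least one of the $c+1$ paths from $r$ to $j$ avoids $C$. The shares that $C$ sees on the other paths are uniform and independent of $\tau^r$. The messages from $r$ to members reveal exactly the first $\ell^*$ digits of $\tau^r$. Its remaining digits are therefore uniform given the coalition's observations and all the other strings. The same then holds for the remaining digits of $\tau$.

\subsection{Proof of Lemma~\ref{L3}}
The set-up variables and private coins have the same law in the two runs being compared. Reveal them first, and then reveal the relevant draws in chronological order. The revealed past determines all earlier contributions, including those of a deviating coalition.

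Given the same past, the two runs differ only in the members' contributions. By~\eqref{gossip}, every estimate differs by at most $2cD/m$. The exponent in~\eqref{hedge} thus differs by at most $\Delta=2\beta McL/m$. There are at most $mT$ draws, so the chain rule and~\eqref{G1} bound the total KL divergence by $mT\Delta^2/2$. Pinsker's inequality bounds the TV distance by
\[
\tfrac12\Delta\sqrt{mT}=cL\sqrt{8nMT/m}=\epsilon .
\]

\subsection{Proof of Theorem~\ref{T2}}
The construction combines two known ideas. Trees traversed in order underlie the swap-regret lower bounds of~\cite{DDFG,PR,ADFGSZ}. Functions that reveal one hidden coordinate per query are standard in optimization lower bounds~\cite{CDHS}. The new element is a price map that chooses which depth to reward from the way information is spread across the population.

Put $\zeta=\delta/S$ and $P=m^2M^K$. Since $KM\ge2$, we have $c\zeta\le\delta/2$.

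\emph{Step 1: the decision set.} Let $\mathcal{U}$ be the set of nonempty words of length at most $K$ over the alphabet $[M]\times[P]$. A \emph{list} is a set $A\subset\mathcal{U}$ of at most $S$ words that contains every nonempty prefix of its words. A list can be built in $S$ steps, each of which adds nothing or extends the empty word or an earlier word by one letter. Since $2SM\le m$, the number of lists is at most
\[
(2SMP)^S\le(m^3M^K)^S=e^{n_0}.
\]
Also $|\mathcal{U}|\le(2MP)^K\le e^{n_0}$.

Choose unit vectors $v_u\in\mathbb{R}^d$, $u\in\mathcal{U}$, with $|\langle v_u,v_{u'}\rangle|\le\zeta/S$ for $u\ne u'$. Independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have this property with positive probability. Indeed, by Hoeffding's inequality each pair fails with probability at most $2e^{-d\zeta^2/(2S^2)}\le2|\mathcal{U}|^{-2}$.

Put $x_A=\sum_{u\in A}v_u$. Let $\Z_i$ be the set of these points, and let $\X_i=\Phi$ be its convex hull. Then $D\le2S$. If $\psi=\E x_A$ for a random list $A$, then
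\begin{equation}
\big|\langle\psi,v_u\rangle-\PP[u\in A]\big|\le\zeta\quad\text{for all }u\in\mathcal{U}.\label{read}
\end{equation}
Consequently, each $\psi\in\Phi$ has at most $S/\zeta$ \emph{heavy} words, meaning words with $\langle\psi,v_u\rangle\ge2\zeta$.

\emph{Step 2: the cost.} Consider the complete ordered $M$-ary tree of depth $K$. Number its nodes $0,1,\dots,N$ in preorder, so that the root is $0$ and the last leaf is $N\ge M^K$. A problem in the family is specified by a password $\pi(I)\in[P]$ for each node $I\ge1$. The word $\omega(I)$ records, for each nonroot node on the path to $I$, its position among its siblings and its password. Write $v_I=v_{\omega(I)}$ and $\psi_I=\langle\psi,v_I\rangle$ for $I\ge1$, and put $\psi_0=1$.

Let $\chi$ be a smooth function that equals $0$ on $(-\infty,2\zeta]$ and $1$ on $[3\zeta,\infty)$, with $0\le\chi'\le2/\zeta$. Given $\psi$, mark each node $I\ge1$ independently with probability $\chi(\psi_I)$. Starting from the root, move to the last marked child for as long as there is one. If this walk stops at a node $I<N$, define the \emph{target} to be $J=I+1$. If it stops at $N$, there is no target.

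Let $0=J_0,J_1,\dots,J_h=J$ be the path to the target. The target is either the first child of the node where the walk stopped, or the next sibling of a node on the walk. In both cases:
\begin{itemize}
\item[($*$)] $J$ is unmarked, and so is every later sibling of $J_1,\dots,J_{h-1}$.
\end{itemize}
For $\ell\in[h]$, define
\[
\Gamma_{J,\ell}(\psi)=(1-\psi_{J_\ell})-(1-\psi_{J_{\ell-1}})^c .
\]
Let $s_{J,\ell}(\psi)$ be the probability weights on $[h]$ that are proportional to $\exp(K\Gamma_{J,\ell}(\psi)/\delta)$. Put
\[
G(\psi)=\E_J\sum_{\ell=1}^hs_{J,\ell}(\psi)v_{J_\ell},
\]
where the expectation is over the marks and the sum is $0$ if there is no target. Every agent has the cost
\begin{equation}
f(x,\psi)=\frac{1+\zeta-\langle x,G(\psi)\rangle}{1+2\zeta}.\label{hard}
\end{equation}

This function is smooth and affine in $x$, so Assumption~\ref{A1}-(ii) holds with no error. By~\eqref{read}, it is an average of numbers in $[0,1]$.

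To bound its Lipschitz constant, compare $\psi,\psi'\in\Phi$. The walk reads at most $KM$ marks. Coupling these marks one at a time, the targets differ with probability at most $2KM\|\psi-\psi'\|/\zeta$. For a fixed target, $\Gamma_{J,\ell}$ is $3c$-Lipschitz on $\Phi$, because $(1+\zeta)^{c-1}\le2$. By~\eqref{G1}, the weights move by at most $3cK\|\psi-\psi'\|/\delta$ in TV. Thus $f$ is $5S^2/\delta$-Lipschitz in $\psi$. Since $D\le2S$, part (i) follows.

\emph{Step 3: the algorithm does not reach the last leaf.} Draw the passwords independently and uniformly. Treat the output aggregate $\phi=\frac1m\sum_jx^j$ as one additional query in iteration $T+1\le N$. Call a query $\psi$ in iteration $r$ \emph{lucky} if $\psi_I\ge2\zeta$ for some $I\ge r$.

Let $f^{(r)}$ be defined like $f$, except that nodes $I\ge r$ are never marked. Its target is at most $r$, so it depends only on $\pi(1),\dots,\pi(r)$. If a query in iteration $r$ is not lucky, then $f=f^{(r)}$ for all $x$ and all aggregates near that query. The two functions then give the same evaluation.

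Simulate the algorithm by answering iteration $r$ with $f^{(r)}$. In this simulation, the queries of iteration $r$ are independent of $(\pi(I))_{I\ge r}$. The positions recorded in a word determine one node $I$, and the word equals $\omega(I)$ only if its last password is $\pi(I)$. A query has at most $S/\zeta$ heavy words, so it is lucky with probability at most $S/(\zeta P)$. There are at most $mT+1\le mM^K$ queries. Hence some query is lucky with probability at most $S^2/(\delta m)\le\delta$.

The simulation agrees with the true run until the first lucky query. With probability at least $1-\delta$, therefore, the true output satisfies $\phi_N<2\zeta$. On this event, a target at $\phi$ exists with probability one.

\emph{Step 4: the deviation.} The members run the algorithm truthfully. Using a fixed triangulation of $\Phi$, member $j$ writes its output as $x^j=\E x_{A_j}$ and samples the list $A_j$, independently of the others. Let $q_j$ be the largest node whose word lies in $A_j$, or the root if there is none.

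Let $A$ consist of the words of all children of all nodes on the paths from the root to the $q_j$, $j\in C$, including the endpoints. This set contains its nonempty prefixes and has at most $cKM=S$ elements, so it is a list. Every member plays $x_A$.

\emph{Step 5: the gain.} Fix the passwords and an output with $\phi_N<2\zeta$, and choose $C$ uniformly among the sets of $c$ agents. Define $A_j$ and $q_j$ as above for every agent. Put $a_0=1$ and $a_I=\frac1m\sum_j\PP[\omega(I)\in A_j]$. By~\eqref{read}, $|a_I-\phi_I|\le\zeta$.

Fix a target $J$ that has positive probability at $\phi$. Every node $I$ named in ($*$) has $\phi_I<3\zeta$, and hence $a_I<4\zeta$.

Let $\ell\in[h]$. Suppose that $A_j$ contains the word of $J_{\ell-1}$ (no condition if $\ell=1$), but not the word of any later sibling of $J_1,\dots,J_{\ell-1}$. Then $q_j\ge J_{\ell-1}$. Every node that comes after the subtree of $J_{\ell-1}$ lies in the subtree of one of those siblings. Since $A_j$ contains its prefixes, $q_j$ must lie in the subtree of $J_{\ell-1}$. If $j\in C$, it follows that $\omega(J_\ell)\in A$.

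Let $b_j$ be the probability that $A_j$ satisfies this supposition. The average $\bar b$ of the $b_j$ obeys
\[
\bar b\ge a_{J_{\ell-1}}-4KM\zeta=a_{J_{\ell-1}}-4\delta/c .
\]
Maclaurin's inequality gives $\E_C\prod_{j\in C}(1-b_j)\le(1-\bar b)^c$. Therefore
\[
\PP[\omega(J_\ell)\in A]\ge1-(1-a_{J_{\ell-1}})^c-4\delta .
\]
Put $\gamma_\ell=(1-a_{J_\ell})-(1-a_{J_{\ell-1}})^c$. Using~\eqref{read} twice, we obtain
\begin{equation}
\E\langle x_A-\phi,v_{J_\ell}\rangle\ge\gamma_\ell-4\delta-2\zeta\ge\gamma_\ell-5\delta.\label{step}
\end{equation}

Apply Lemma~\ref{L1}-(ii) with $u_\ell=1-a_{J_\ell}$ for $\ell<h$ and $u_h=1$. Since $a_J<4\zeta\le2\delta$, this gives $\max_\ell\gamma_\ell\ge\eta_{c,K}-2\delta$. Moreover, $|\gamma_\ell-\Gamma_{J,\ell}(\phi)|\le3c\zeta\le3\delta/2$. By~\eqref{G2}, the $s_{J,\ell}(\phi)$-average of $\Gamma_{J,\ell}(\phi)$ is within $\delta$ of its maximum. Hence
\[
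\sum_\ell s_{J,\ell}(\phi)\gamma_\ell\ge\max_\ell\gamma_\ell-4\delta\ge\eta_{c,K}-6\delta .
\]
Combining this with~\eqref{step} and averaging over $J$ yields
\[
\E\langle x_A-\phi,G(\phi)\rangle\ge\eta_{c,K}-11\delta .
\]

We have $\E_C\frac1c\sum_{j\in C}x^j=\phi$. By~\eqref{hard}, the members' average gain at the unchanged aggregate is thus at least $\eta_{c,K}-12\delta$. The deviation moves the aggregate by at most $cD/m$, which costs at most $cL/m\le\delta$. When $\phi_N\ge2\zeta$ the gain is at least $-1$, and this has probability at most $\delta$.

The expected average gain over passwords and coalitions is therefore at least $\eta_{c,K}-15\delta$. Some fixed choice of passwords and coalition attains this bound, which proves (ii).

\subsection{Proof of Theorem~\ref{T3}}
(i) Let $K=\lceil a\rceil$. For the upper bound, use Theorem~\ref{T1} with $M=\lceil n\ln n\rceil$. Since $K-1<a$, we have $M^{K-1}\le\lfloor n^a\rfloor$ for large $n$. The error terms vanish, because $n/M\to0$ and $L^2nM^K/m=O((\ln n)^K/n)$.

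For the lower bound, fix $\delta\in(0,1)$ and $\theta\in(a/K,1)$. Use Theorem~\ref{T2} with $M=\lceil n^\theta\rceil$, so that $M^K>n^a$ and $S=O(n^\theta)$. For large $n$ we have $n_0\le n$, $10S^3/\delta\le n^3$, $d\le n^5$ and $m\ge10cS^3/\delta^2$. Thus $\eta_c^*\ge\eta_{c,K}-15\delta$ for large $n$, and $\delta$ is arbitrary.

(ii) Use Theorem~\ref{T2} with $M=2$ and $K=\lfloor\sqrt n/(8c)\rfloor$. Then $S\le\sqrt n/4$, and the same four conditions hold for large $n$. Since $\eta_{c,K}>\eta_c$, the lower bound follows. If $m$ and $T$ are superpolynomial, the upper bound in (i) applies for every fixed $K$. Lemma~\ref{L1}-(i) then gives the limit.

(iii) Rescale so that $D=1$, and fix $o\in\Phi$. For $\psi\in\Phi$, let $\sigma_i(\psi)$ be a lottery on $\Z_i$ that minimizes
\[
\E f_i(z,\psi)+\tfrac1n\|\E g_i(z)-o\|^2 ,
\]
and let $y_i(\psi)$ be the mean of $g_i$ under this lottery. Adding the strong-convexity inequalities at $\psi$ and $\psi'$ gives
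\[
\|y_i(\psi)-y_i(\psi')\|^2\le nL\|\psi-\psi'\|.
\]
By Brouwer's theorem, $R(\psi)=\|\psi-\frac1m\sum_iy_i(\psi)\|$ vanishes somewhere in $\Phi$.

Let $\mathcal{Y}$ be an $(nL)^{-3}$-net of $\Phi$ with $|\mathcal{Y}|\le(3n^3L^3)^d$. Then $\min_{\mathcal{Y}}R\le2/(nL)$. For large $n$ we have $|\mathcal{Y}|\le T$ and $m\ge(nL)^2d\ln(3n^3L^3)$.

A mediator evaluates all costs at every point of $\mathcal{Y}$. It draws $\psi\in\mathcal{Y}$ with probability proportional to $\exp(-mR(\psi)/n)$, and outputs independent decisions $x^i\sim\sigma_i(\psi)$. By~\eqref{G2}, $\E R(\psi)\le3/(nL)$. Given $\psi$, the expected distance from the realized aggregate to its mean is at most $m^{-1/2}\le1/(nL)$. Writing $f_i^*(\psi)=\min_xf_i(x,\psi)$, the truthful expected cost of agent $i$ is therefore at most $\E f_i^*(\psi)+6/n$.

Now consider a deviation, and let $R$ still refer to the true data. Given $\psi$, the expected cost of a member $i$ is at least
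\[
\max\big\{0,\ f_i^*(\psi)-L\big(R(\psi)+m^{-1/2}+c/m\big)\big\}.
\]
This function lies in $[0,1]$, and its mean under the truthful law of $\psi$ is at least $\E f_i^*(\psi)-(4+c)/n$. False data change the mediator's exponent by at most $c/n$. By~\eqref{G1}, they change the law of $\psi$ by at most $c/n$ in TV. The gain is thus at most $(10+2c)/n$, which tends to zero.

\end{document}
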